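\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\rh}{\widehat\rho}
\newcommand{\wh}{\widehat w}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Instance-Optimal Non-oblivious Randomized Reduction\\ for Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear prediction with a Lipschitz loss after the data have been projected onto an $m$-dimensional subspace computed from the inputs. Xu, Yang, Zhang and Yang bounded the excess risk of this procedure by the spectral norm of the residual data matrix, for which PCA is the best subspace. We show that the spectrum does not determine the best achievable risk. The right quantity is an $L_1$ width $\rho_k$ of the input distribution, which is at most the square root of the $(k+1)$-st second-moment eigenvalue and can be polynomially smaller. First, we replace the spectral norm in their theorem by the smaller normalized $\infty\to2$ norm. Second, we construct a reweighted random sketch with excess risk $O(\rho_{\lfloor m/2\rfloor}+1/\sqrt n)$ on $n$ examples. It needs no additional assumption and has the cost of a Gaussian sketch up to logarithmic factors. Third, we prove that for \emph{every} bounded input distribution, any $m$ features chosen without labels, even nonlinear and random ones, have worst-case excess risk $\Omega(\rho_{2m})$. There are distributions on which our sketch attains $O(1/\sqrt n)$ with two features, while PCA, Nystr\"om methods, Gaussian power iteration and all the sketches of Xu et al.\ are worse by a factor of order at least $(n/m)^{3/16}$ with $m$ features.
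\end{abstract}

\section{Introduction}
A common way to learn from high-dimensional data is to compress the features first and fit a linear model afterwards. In non-oblivious randomized reduction (NOR), one multiplies the data matrix $X\in\R^{d\times n}$ by a random matrix $\Omega\in\R^{n\times m}$ and minimizes the regularized empirical risk over the range of $Y=X\Omega$. The subspace does not use the labels, so it can be computed once and shared by many prediction tasks.

Xu, Yang, Zhang and Yang \cite{xu} gave an excess risk bound for NOR. Suppose the loss is convex and $G$-Lipschitz, the inputs have norm at most $R$, and the comparator $w_*$ has norm at most $B$. Their main theorem states that, with probability $1-\delta$ and a suitable regularization parameter,
\begin{equation}\label{eq:old}
\ER(\wh_n,w_*)\le GB\sqrt{1+a}\,\frac{\|X-P_YX\|_2}{\sqrt n}+\frac{4GRB\sqrt{(1+1/a)(32+\log(1/\delta))}}{\sqrt n},
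\end{equation}
where $P_Y$ projects onto the range of $Y$ and $a>0$ is a free parameter. The second term is the usual statistical error, and the first is the price of the reduction. However good the sketch is, the first term is at least $GB\sigma_{m+1}(X)/\sqrt n$, with the minimum attained by PCA. This leaves open whether another subspace has smaller risk than PCA, and what the smallest possible price is for a given input distribution.

We answer both questions. Define
\[
\rho_k=\min_{\operatorname{rank}P\le k}\ \max_{\|w\|_2\le1}\E\,|w^\top(I-P)x|,
\]
where $P$ ranges over orthogonal projections. We construct a matrix $\Omega$ for which NOR satisfies, with probability $1-3\delta$,
\begin{equation}\label{eq:new}
\ER(\wh_n,w_*)\le 2GB\,\rho_{\lfloor m/2\rfloor}+\frac{6GRB\big(2+\sqrt{2\log(4/\delta)}\big)}{\sqrt n}
\end{equation}
(Theorem~\ref{thm:main}). Conversely, for every input distribution, no label-free method with $m$ features can guarantee expected excess risk below $GB\rho_{2m}/69$ (Theorem~\ref{thm:lower}). The price of the reduction is therefore determined for each distribution separately, up to absolute constants in the risk and in the dimension. The gain over earlier reductions shows in their actual risk as well as in their bounds (Proposition~\ref{prop:sep}).

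\section{Related Work}
Two lines of work continue \cite{xu}. Lacotte, Pilanci and Pavone \cite{lpp} and Lacotte and Pilanci \cite{lp} bound the error of recovering the full-dimensional optimizer from an adaptive sketch. The latter paper refines the spectral norm of the residual to a singular value restricted to the tangent cone at the dual optimum. Della Vecchia, De Vito, Mourtada and Rosasco \cite{dv1,dv2} bound the excess risk on Nystr\"om subspaces. Write $\Sigma=\E\,xx^\top$. With about $\tr(\Sigma(\Sigma+\alpha I)^{-1})\log n$ columns sampled by leverage scores, their approximation term is of order $\sqrt\alpha\,\|w_*\|_2$. These results, together with \eqref{eq:old} applied to exact or approximate PCA \cite{hmt}, are the best guarantees we know for general Lipschitz losses. The paper \cite{dv2} also proves fast rates under further assumptions, a regime we do not consider.

Our sketch is based on a change of density. The little Grothendieck theorem and Pietsch factorization \cite{pisierGT} express an $\infty\to2$ norm as a reweighted spectral norm, up to a factor $\sqrt{\pi/2}$. Tropp \cite{tropp} computes these weights for a given matrix, whereas we must find the weights and the subspace together. Semidefinite relaxations of width problems \cite{vvyz,ln} offer a polynomial-time route, but they optimize over $d\times d$ matrices. We use a truncated version of Lewis weights \cite{lewis,cp} instead, and estimate the required scores by the standard sketching approach to ridge leverage scores; see \cite{cmm}.

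Lower bounds on the number of features are well understood for the squared loss, where orthogonal projection reduces them to eigenvalue estimates \cite{kms,hsu}. That reduction is unavailable in $L_1$, and comparisons of widths that hold in all Banach spaces lose a factor growing with the dimension \cite{ullrich}. The work closest to our lower bound is Malykhin's \cite{mal}, which shows that independent random variables cannot be well approximated in $L_1$ by a low-dimensional space; see also \cite{am}. We need a statement of this kind for an arbitrary input distribution. Its proof borrows determinant maximization from \cite{lewis}, the maximal-volume exchange argument from \cite{gt}, and volume sampling from \cite{drvw,ab}.

\section{Preliminaries}
Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(x,y)$, where $x\in\R^d$ and $\|x\|_2\le R$, and let $X=(x_1,\dots,x_n)$. The loss $\ell(z,y)$ is non-negative and $G$-Lipschitz in $z$, and $\E\,\ell(0,y)<\infty$. The excess risk is
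\[
\ER(w,w_*)=\E\,\ell(w^\top x,y)-\E\,\ell(w_*^\top x,y).
\]
Given an orthogonal projection $P$, the reduced problem is
\begin{equation}\label{eq:erm}
\wh_n\in\arg\min_{w\in\operatorname{range}P}F(w),\qquad F(w)=\frac1n\sum_{i=1}^n\ell(w^\top x_i,y_i)+\frac\lambda2\|w\|_2^2 .
\end{equation}
Convexity of the loss is needed only to solve \eqref{eq:erm} efficiently. For $\delta\in(0,1)$ we put $\beta=2+\sqrt{2\log(4/\delta)}$. Eigenvalues $\lambda_j(\cdot)$ and singular values $\sigma_j(\cdot)$ are listed in decreasing order.

For a matrix $N$, let $\|N\|_{\infty\to2}=\max_{\|\alpha\|_\infty\le1}\|N\alpha\|_2=\max_{\|w\|_2\le1}\|N^\top w\|_1$. The empirical counterparts of $\rho_k$ are
\[
\rh(P)=\frac{\|X-PX\|_{\infty\to2}}n=\max_{\|w\|_2\le1}\frac1n\sum_{i=1}^n|w^\top(I-P)x_i|,\qquad \rh_k=\min_{\operatorname{rank}P\le k}\rh(P).
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
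\rh(P)\le\frac{\|X-PX\|_2}{\sqrt n},\qquad \rh_k\le\frac{\sigma_{k+1}(X)}{\sqrt n},\qquad \rho_k\le\sqrt{\lambda_{k+1}(\Sigma)}\le\frac R{\sqrt{k+1}} .
\end{equation}

\section{Spectral Reduction}
We begin with what the existing reductions can achieve, as a baseline. If the $L_1$ and $L_2$ norms of linear functions of $x$ are comparable, then $\rho_k\asymp\sqrt{\lambda_{k+1}(\Sigma)}$. For sparse data they are not comparable. For example, let $x=e_j$ with probability $\pi_j\asymp j^{-\alpha}$, where $\alpha>1$. Then
\[
\rho_k\le\Big(\sum_{j>k}\pi_j^2\Big)^{1/2}=O(k^{1/2-\alpha}),\qquad\text{whereas}\qquad\sqrt{\lambda_{k+1}(\Sigma)}\asymp k^{-\alpha/2}.
\]
So \eqref{eq:new} reaches $O(1/\sqrt n)$ with order $n^{1/(2\alpha-1)}$ features, while the spectral bounds ask for order $n^{1/\alpha}$. In this example only the analysis is loose. In the next one the subspaces themselves are inadequate.

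\begin{prop}\label{prop:sep}
There are absolute constants $c,C>0$ with the following property. For all $m\ge1$ and $n\ge Cm$ there is a distribution with $\|x\|_2\le\sqrt2$, $y=w_*^\top x$, $\|w_*\|_2=1$ and $\rho_1\le C/\sqrt n$ such that, for $\ell(z,y)=|z-y|$ and each subspace $V$ below, with probability at least $0.9$,
\[
\inf_{w\in V}\ER(w,w_*)\ge\frac{c\,(n/m)^{3/16}}{\sqrt n}.
\]
\begin{enumerate}
\item[(a)] The range of $X\Omega$, for any random $\Omega\in\R^{n\times m}$ independent of the sample.
\item[(b)] The span of $m$ columns of $X$, selected by any rule.
\item[(c)] The span of the top $m$ left singular vectors of $X$.
\item[(d)] The range of $(XX^\top)^rX\Omega$, for a Gaussian $\Omega\in\R^{n\times m}$ and any fixed integer $r\ge1$.
\end{enumerate}
\end{prop}
\noindent{\bf Remark:} Case (a) contains the four sketches of \cite{xu}, and case (b) contains leverage score sampling. To guarantee excess risk $O(1/\sqrt n)$ whenever $\rho_1\le C/\sqrt n$, each of these methods needs a number of features proportional to $n$. By \eqref{eq:new}, two features suffice.

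\section{Reweighted Non-Oblivious Randomized Reduction}
PCA fails in Proposition~\ref{prop:sep} because it spends its dimensions on directions carried by few examples. Such a direction can have large variance and yet little effect on a Lipschitz loss. We therefore rescale the examples until the leading principal components are spread over the sample in proportion to the weights.

Fix $1\le m<\min(n,d)$ and $0<\epsilon\le1/10$. Let $q$ be the least odd integer with $q\ge\epsilon^{-1}\log(4n/\epsilon)$, and set
\[
s=\frac m{1+\epsilon},\qquad\eta=\frac\epsilon{16q},\qquad T=\lceil64q\epsilon^{-2}(1+\log n)\rceil,\qquad r=\lceil3\epsilon^{-1}\log(3n/\delta)\rceil .
\]
For weights $p\in(0,\infty)^n$, write $|p|=\sum_ip_i$ and
\begin{equation}\label{eq:defs}
D=\diag(p),\quad Z=\tfrac1nXD^{-1/2},\quad A=Z^\top Z,\quad H=A^q(I+A^q)^{-1},\quad b_i=H_{ii}-\frac{sp_i}{|p|}.
\end{equation}
The matrix $H$ is a smooth version of the projection onto the eigenvectors of $A$ with eigenvalue above one. Its diagonal entries act as leverage scores, and $b$ measures how far they are from being proportional to $p$. Algorithm~\ref{alg} reduces this imbalance and then sketches the rescaled data. The estimation in step 4 is described at the end of the appendix.

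\begin{algorithm}[ht]
\caption{ERM with reweighted NOR}\label{alg}
\begin{algorithmic}[1]
\STATE Set $p_i=R^2/n$ for all $i$.
\FOR{at most $T$ rounds}
\STATE If $|p|\le R^2/n$, leave the loop.
\STATE Compute estimates $\widehat h_i$ of $H_{ii}$ with relative error $\epsilon/16$, and set $\widehat b_i=\widehat h_i-sp_i/|p|$.
\STATE If $\|\widehat b\|_1\le\epsilon s/2$, leave the loop.
\STATE If $\sum_i\widehat b_i>\epsilon s/2$, set $\Delta_i=1$ for all $i$. Otherwise set $\Delta_i=\sign(\widehat b_i)$.
\STATE Replace each $p_i$ by $e^{\eta\Delta_i}p_i$.
\ENDFOR
\STATE Draw a standard Gaussian $\Xi\in\R^{n\times m}$, and set $\Omega=D^{-1/2}A^r\Xi$ and $Y=X\Omega$.
\STATE Solve \eqref{eq:erm} with $P=P_Y$ and output $\wh_n$.
\end{algorithmic}
\end{algorithm}

\subsection{Excess Risk Bound}
We first bound the excess risk of an arbitrary subspace by $\rh(P)$. This step is elementary and uses the following standard uniform deviation bound.

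\begin{lemma}\label{lem:dev}
Let $f_w(x,y)=\ell(w^\top x,y)-\ell(0,y)$, $\xi(w)=\E f_w-\frac1n\sum_if_w(x_i,y_i)$ and $\kappa=GR\beta/\sqrt n$. Fix $B>0$. With probability at least $1-\delta$, we have $|\xi(w)|\le\kappa B$ whenever $\|w\|_2\le B$, and $|\xi(w)|\le\kappa(2B+\|w\|_2^2/B)$ for all $w$.
\end{lemma}

\begin{thm}\label{thm:risk}
Let $\lambda=2GR\beta/(B\sqrt n)$. With probability at least $1-\delta$, simultaneously for all orthogonal projections $P$ and all $\|w_*\|_2\le B$,
\[
\ER(\wh_n,w_*)\le GB\,\frac{\|X-PX\|_{\infty\to2}}n+\frac{4GRB\beta}{\sqrt n}.
\]
\end{thm}
\noindent{\bf Remark:} By \eqref{eq:cs}, the first term never exceeds the first term of \eqref{eq:old}, for any sketch. The choice of $\lambda$ also does not depend on the approximation error. The bound \eqref{eq:old} loses because its proof enlarges the cube of dual variables to a Euclidean ball. The real difficulty is to minimize the new norm over subspaces, since the SVD no longer does so.

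\subsection{Matrix Approximation Error}
For any weights $p$ and any $\|\alpha\|_\infty\le1$, we have $X\alpha/n=ZD^{1/2}\alpha$ and $\|D^{1/2}\alpha\|_2^2\le|p|$. Hence
\begin{equation}\label{eq:weighted}
\rh(P)\le\sqrt{|p|}\;\|(I-P)Z\|_2 .
\end{equation}
If $\tr H\le m$, the second factor can be made close to one by a subspace of dimension $m$. The next lemma shows that for balanced weights the first factor is nearly optimal.

\begin{lemma}\label{lem:cert}
If $\|b\|_1\le\epsilon s$, then for every integer $0\le k<(1-3\epsilon)m$,
\[
|p|\le\frac\pi2\cdot\frac{e^\epsilon m}{(1-3\epsilon)m-k}\;\rh_k^{\,2}.
\]
\end{lemma}

The loop finds such weights, unless the error has already dropped to the statistical level.

\begin{lemma}\label{lem:loop}
Suppose step 4 achieves its stated accuracy whenever it is run with $\tr H\le m$. Then $\tr H\le m$ throughout, and the loop ends with $|p|\le R^2/n$ or with $\|b\|_1\le\epsilon s$.
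\end{lemma}

\begin{thm}\label{thm:mat}
Fix any $X$ whose columns have norm at most $R$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies, for all integers $0\le k<(1-3\epsilon)m$,
\[
\rh(P_Y)\le\max\left\{e^{3\epsilon/2}\sqrt{\frac\pi2\cdot\frac m{(1-3\epsilon)m-k}}\;\rh_k,\ \ \frac{e^\epsilon R}{\sqrt n}\right\}.
\]
Computing the reduced data takes $(m\nnz(X)+mn+m^2d)\cdot\mathrm{poly}(1/\epsilon,\log(n/\delta))$ arithmetic operations.
\end{thm}
\noindent{\bf Remark:} For constant $\epsilon$, this is the cost of NOR with a Gaussian matrix, up to logarithmic factors. The sketch takes $O(\log^3n+\log(1/\delta))$ passes over the data instead of one. We assume exact arithmetic and count the SVD of a $d\times t$ matrix as $O(dt^2)$ operations.

Combining the two theorems gives our main upper bound.

\begin{thm}\label{thm:main}
Run Algorithm~\ref{alg} with $\epsilon=1/50$ and $\lambda=2GR\beta/(B\sqrt n)$. With probability at least $1-3\delta$, for all $\|w_*\|_2\le B$,
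\[
\ER(\wh_n,w_*)\le2GB\,\rho_{\lfloor m/2\rfloor}+\frac{6GRB\beta}{\sqrt n}.
\]
\end{thm}

\subsection{Lower Bound}
A \emph{label-free learner with $m$ features} first chooses $m$ measurable real functions of $x$. It may use the input distribution, the unlabeled sample and random bits to do so. It then sees the labels and outputs any function $\widehat f$ in their linear span. The features may be nonlinear and the coefficients are unrestricted, so it is not evident that $\rho_k$, which is defined by linear projections, limits such a learner.

We prove that it does in two steps. The first extracts an isotropic system from an arbitrary distribution.

\begin{lemma}\label{lem:vol}
Let $M\ge2$ and $\rho_M>0$. There is a matrix $L\in\R^{M\times d}$ with
\[
\|L\|_2\le\frac{\sqrt{eM}}{\rho_M},\qquad\E\|Lx\|_2=M,\qquad\E\,\frac{(Lx)(Lx)^\top}{\|Lx\|_2}=I_M,
\]
where the last integrand is zero when $Lx=0$.
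\end{lemma}

The second shows that an isotropic system is far in $L_1$ from every space of smaller dimension.

\begin{lemma}\label{lem:rigid}
Let $\mu$ be a probability measure and $\psi$ a measurable map into the unit sphere of $\R^M$ with $\E_\mu\psi\psi^\top=I_M/M$. Let $\mathcal F$ be the span of $m<M$ measurable functions. For $g\sim N(0,I_M)$,
\[
\E_g\inf_{f\in\mathcal F}\|g^\top\psi-f\|_{L_1(\mu)}\ge\frac1{2\pi\sqrt e}\Big(1-\frac mM\Big)^2 .
\]
\end{lemma}

\begin{thm}\label{thm:lower}
Fix any bounded input distribution and integers $M>m\ge1$. There is a distribution of $w_*$ on $\{\|w\|_2\le B\}$ such that, for $y=w_*^\top x$ and $\ell(z,y)=G|z-y|$, every label-free learner with $m$ features satisfies, at every sample size,
\[
\E\,\ell(\widehat f(x),y)-\E\,\ell(w_*^\top x,y)\ge\frac1{2\pi e}\Big(1-\frac mM\Big)^2GB\,\rho_M .
\]
The expectation includes $w_*$, the sample and the learner's randomness.
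\end{thm}

For a given input distribution, let $\mathcal E_m$ be the infimum, over label-free learners with $m$ features, of the worst expected excess risk on these noiseless problems with $\|w_*\|_2\le B$. Taking $M=2m$ gives $GB\rho_{2m}\le8\pi e\,\mathcal E_m$. Theorem~\ref{thm:main} then yields the following.

\begin{cor}\label{cor}
For every input distribution with $\|x\|_2\le R$, every conditional distribution of the labels and every $G$-Lipschitz loss, the algorithm of Theorem~\ref{thm:main} with $4m<\min(n,d)$ features satisfies, with probability at least $1-3\delta$,
\[
\ER(\wh_n,w_*)\le137\,\mathcal E_m+\frac{6GRB\beta}{\sqrt n}\qquad\text{for all }\|w_*\|_2\le B.
\]
\end{cor}
\noindent{\bf Remark:} The factor $4$ in the dimension can be brought arbitrarily close to one. For $0<\tau\le1$, take $k=M=\lceil(1+\tau)m\rceil$ in Theorems~\ref{thm:mat} and~\ref{thm:lower}, and run the algorithm with $\lceil(1+\tau)M\rceil$ features and $\epsilon=\tau/12$. The constants $137$ and $6$ become $O(\tau^{-5/2})$ and $O(\tau^{-1/2})$.

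\section{Conclusions}
For Lipschitz losses, the price of reducing the dimension without labels is the $L_1$ width of the input distribution. A reweighted sketch attains it on every distribution, up to constants, at nearly the cost of a Gaussian sketch. The standard reductions, including exact PCA, can miss it by a polynomial factor. Our optimality statement concerns the approximation term, in the worst case over labels and Lipschitz losses. We do not claim that the statistical term $GRB/\sqrt n$ is optimal for each distribution, and particular smooth losses may allow faster rates. We do not know whether the sketch can be computed in a single pass.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:sep}}
Let $C_0$ be a large even absolute constant. Put
\[
\Lambda=(n/m)^{1/16},\qquad a=\frac{\Lambda^3}{\sqrt n}\le1,\qquad\pi_0=\frac{\Lambda^8}n=\frac1{\sqrt{mn}},\qquad d_1=C_0m,\qquad d_2=C_0n.
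\]
Choose $C$ so large that $\Lambda\ge5$ and $d_1\pi_0\le1/2$. We work in $\R\oplus\R^{d_1}\oplus\R^{d_2}$. For each $j\le d_1$, let $x=(0,e_j,0)$ with probability $\pi_0$, and call this type $j$. With the remaining probability let $x=(a\sigma,0,z)$, where $\sigma$ is a random sign and $z$ is independent and uniform on $\{\pm d_2^{-1/2}\}^{d_2}$. Call this type $0$. Let $w_*=(1,0,0)$.

For $w=(0,w',w'')$ we have $\E|w^\top x|\le\pi_0\sqrt{d_1}\|w'\|_2+\|w''\|_2/\sqrt{d_2}$. So $\rho_1\le\sqrt{(C_0+1)/n}$. For general $w=(w_0,w',w'')$, Jensen's inequality and Khintchine's inequality $\E|z^\top w''|\ge\|w''\|_2/\sqrt{3d_2}$ give
\begin{equation}\label{eq:three}
\ER(w,w_*)\ge\max\Big\{\frac{a|1-w_0|}2,\ \pi_0\|w'\|_1,\ \frac{\|w''\|_2}{2\sqrt{3d_2}}\Big\}.
\end{equation}
We must bound this below by a constant times $a$. By the first term, it suffices to treat $|w_0|>1/2$.

Condition on the types of the examples, and let $J$ index those of type $0$. Let $W$ have columns $z_i$, $i\in J$. The singular values of a $d_2\times|J|$ matrix of independent signs lie within $O(\sqrt{|J|}+t)$ of $\sqrt{d_2}$ with probability $1-2e^{-t^2}$ \cite[Theorem 4.6.1]{ver}. So for large $C_0$, with probability $0.99$, all singular values of $W$ lie in $[1/2,3/2]$. Assume this event.

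\emph{Cases (a) and (b).} Write $w=Xu$, so that $w_0=a\sigma_J^\top u_J$ and $w''=Wu_J$. In (a), $u_J$ lies in a subspace of dimension at most $m$ that is independent of $\sigma_J$. The projection of $\sigma_J$ onto it has mean squared norm at most $m$. By Markov's inequality, with probability $0.99$, all such $u$ satisfy $|\sigma_J^\top u_J|\le10\sqrt m\|u_J\|_2$. In (b) the same inequality holds because $u$ is $m$-sparse. Thus $\|w''\|_2\ge1/(40a\sqrt m)$. The third term of \eqref{eq:three} is then at least a constant times $\pi_0/a=\Lambda^2a\ge a$.

\emph{Case (c).} Let $n_j$ count the examples of type $j\ge1$, and call $j$ good if $n_j\ge\Lambda^8/2$. By Chebyshev's inequality, $j$ fails to be good with probability at most $4\Lambda^{-8}$. So at least $d_1/2\ge m$ indices are good with probability $1-8\Lambda^{-8}\ge0.99$. The matrix $XX^\top$ is block diagonal, with blocks $\diag(n_j)$ and $X_JX_J^\top$, and $\|X_J\|_2\le a\sqrt n+3/2\le3\Lambda^3$. Since $\Lambda^8/2>9\Lambda^6$, the top $m$ eigenvectors lie in $\R^{d_1}$. Hence $w_0=0$.

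\emph{Case (d).} Condition on a sample satisfying the events of case (c), and write $w=(XX^\top)^rX\Omega v$. For good $j$ we have $w'_j=n_j^{r+1/2}g_j^\top v$, where the $g_j$ are independent $N(0,I_m)$ vectors. Sum over $d_1/2$ good indices. By symmetrization and contraction,
\[
\E\sup_{\|v\|_2\le1}\sum_j\big(\sqrt{2/\pi}\,\|v\|_2-|g_j^\top v|\big)\le2\sqrt{md_1/2}.
\]
For large $C_0$, Markov's inequality gives $\sum_j|g_j^\top v|\ge m\|v\|_2$ for all $v$, with probability $0.99$.

Also $w_0=u^\top\Omega v$, where $u=X^\top(XX^\top)^rw_*$ has norm at most $(3\Lambda^3)^{2r+1}$. With probability $0.99$ we have $\|\Omega^\top u\|_2\le10\sqrt m\|u\|_2$. Then $|w_0|>1/2$ implies
\[
\pi_0\|w'\|_1\ge\pi_0m\Big(\frac{\Lambda^4}{\sqrt2}\Big)^{2r+1}\|v\|_2\ge\frac{\pi_0\sqrt m}{20}\Big(\frac\Lambda{3\sqrt2}\Big)^{2r+1}\ge\frac a{20(3\sqrt2)^3}.
\]
In each case the failure probabilities sum to less than $0.1$.\qed

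\subsection*{Proof of Lemma \ref{lem:dev}}
Fix a radius $t$ and a sign. Symmetrization and contraction give $\E\sup_{\|w\|_2\le t}\pm\xi(w)\le2GRt/\sqrt n$. Changing one example changes the supremum by at most $2GRt/n$. By McDiarmid's inequality, with probability $1-\delta'$ the supremum is at most $GRt(2+\sqrt{2\log(1/\delta')})/\sqrt n$.

Apply this to both signs, with $t=2^jB$ and $\delta'=2^{-j-2}\delta$ for $j\ge0$. Since $\log(1/\delta')\le(1+j/2)\log(4/\delta)$, with probability $1-\delta$,
\[
\sup_{\|w\|_2\le2^jB}|\xi(w)|\le\kappa B\,2^j\sqrt{1+j/2}\qquad\text{for all }j\ge0.
\]
The case $j=0$ covers $\|w\|_2\le B$. If $2^{j-1}B<\|w\|_2\le2^jB$ with $j\ge1$, use $2^j\sqrt{1+j/2}\le2+4^{j-1}\le2+\|w\|_2^2/B^2$.\qed

\subsection*{Proof of Theorem \ref{thm:risk}}
Work on the event of Lemma~\ref{lem:dev}, which does not involve $P$ or $w_*$. Note that $\lambda/2=\kappa/B$. The optimality of $\wh_n$ and the Lipschitz property give $F(\wh_n)\le F(Pw_*)\le F(w_*)+GB\rh(P)$. Therefore
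\begin{align*}
\ER(\wh_n,w_*)&=F(\wh_n)-F(w_*)+\Big(\xi(\wh_n)-\frac\kappa B\|\wh_n\|_2^2\Big)+\Big(\frac\kappa B\|w_*\|_2^2-\xi(w_*)\Big)\\
&\le GB\rh(P)+2\kappa B+2\kappa B.\tag*{\qed}
\end{align*}

\subsection*{Proof of Lemma \ref{lem:cert}}
We use the little Grothendieck inequality: if every row of $\Psi$ has Euclidean norm at most one, then
\begin{equation}\label{eq:gt}
\|N\Psi\|_F\le\sqrt{\pi/2}\,\|N\|_{\infty\to2}.
\end{equation}
To recall its proof, let $U=N\Psi/\|N\Psi\|_F$ and let $g$ be standard Gaussian. Then $\|N\Psi\|_F=\langle N^\top U,\Psi\rangle$ is at most the sum of the row norms of $N^\top U$. That sum equals $\sqrt{\pi/2}\,\E\|N^\top Ug\|_1$, and $\E\|Ug\|_2\le1$.

Put $h_i=H_{ii}$ and $t_i=sp_i/|p|$. Let $\theta_i=\min\{1,\sqrt{t_i/h_i}\}$, with $\theta_i=1$ if $h_i=0$, and let $\Theta=\diag(\theta)$. Define
\[
\Psi=\sqrt{|p|/s}\;D^{-1/2}\Theta H^{1/2}.
\]
Its $i$-th row has squared norm $\theta_i^2h_i/t_i\le1$. Let $Q$ attain $\rh_k$. Applying \eqref{eq:gt} to $N=(I-Q)X/n$, and then the Eckart--Young theorem, gives
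\begin{equation}\label{eq:tail}
\frac\pi2\rh_k^{\,2}\ge\frac{|p|}s\|(I-Q)Z\Theta H^{1/2}\|_F^2\ge\frac{|p|}s\sum_{j>k}\lambda_j\big(H^{1/2}\Theta A\Theta H^{1/2}\big).
\end{equation}
Let $\Pi$ be the spectral projection of $A$ onto $[e^{-\epsilon},\infty)$, and let $K=H^{1/2}\Theta\Pi\Theta H^{1/2}$. We have $A\succeq e^{-\epsilon}\Pi$ and $0\preceq K\preceq I$. So the last sum in \eqref{eq:tail} is at least $e^{-\epsilon}(\tr K-k)$.

It remains to bound $\tr K$. Expanding $\|\Pi\Theta H^{1/2}-H^{1/2}\|_F^2\ge0$ gives $\tr K\ge2\tr(\Theta H\Pi)-\tr H$. The matrix $H(I-\Pi)$ is positive semidefinite, and its trace is at most $ne^{-\epsilon q}\le\epsilon/4\le\epsilon s/2$. Moreover $2\theta_ih_i\ge2\min(h_i,t_i)=h_i+t_i-|b_i|$. Hence
\[
\tr K\ge2\sum_i\theta_ih_i-\epsilon s-\sum_ih_i\ge s-\|b\|_1-\epsilon s\ge(1-2\epsilon)s.
\]
Substitute this in \eqref{eq:tail}, and use $1-2\epsilon-k/s=1-2\epsilon-(1+\epsilon)k/m\ge1-3\epsilon-k/m$.\qed

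\subsection*{Proof of Lemma \ref{lem:loop}}
Let $\chi(u)=u^q/(1+u^q)$, so that $H=\chi(A)$. View an update as the path $p_i(t)=e^{t\Delta_i}p_i$ for $0\le t\le\eta$, and write $\Delta=\diag(\Delta_i)$. Along it, $A(t)=e^{-t\Delta/2}Ae^{-t\Delta/2}$.

\emph{The trace stays bounded.} Initially $\tr A\le1$, so $\tr H\le1\le m$. Suppose $\tr H\le m$ at the start of a round. Then
\begin{equation}\label{eq:err}
\|\widehat b-b\|_1\le\epsilon m/16\le\epsilon s/8.
\end{equation}
In the first case of step 6, $A(t)=e^{-t}A$ and the trace does not increase. In the second case, $\tr H=s+\sum_ib_i\le(1+5\epsilon/8)s$. Since $\lambda_j(A(t))\le e^t\lambda_j(A)$ and $\chi(e^tu)\le e^{qt}\chi(u)$, we get
\[
\tr H(t)\le e^{\epsilon/16}(1+5\epsilon/8)s\le(1+\epsilon)s=m.
\]
So $\tr H\le m$ along every update path. By \eqref{eq:err}, leaving at step 5 implies $\|b\|_1\le\epsilon s$. It remains to show that fewer than $T$ updates occur.

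\emph{A potential decreases.} Define
\[
\Phi(p)=\frac1q\log\det(I+A^q)+s\log|p|.
\]
Since $A'(t)=-(\Delta A(t)+A(t)\Delta)/2$, the first term has derivative $-\tr(\Delta H(t))$. Thus, by \eqref{eq:err} and steps 5 and 6,
\[
\frac d{dt}\Phi(p(t))\Big|_{t=0}=-\sum_i\Delta_ib_i\le-\frac{\epsilon s}2+\frac{\epsilon s}8=-\frac{3\epsilon s}8.
\]
For the second derivative, work in an eigenbasis of $A(t)$, with eigenvalues $u_j$. Let $\chi[u,v]$ be the divided difference of $\chi$, equal to $\chi'(u)$ when $u=v$. The standard formula for the derivative of a matrix function gives
\[
-\frac d{dt}\tr(\Delta H(t))=\sum_{j,l}\Delta_{jl}^2\,\frac{u_j+u_l}2\,\chi[u_j,u_l].
\]
For $u,v\ge0$ we have $u^iv^{q-i}+u^{q-i}v^i\le u^q+v^q$. Therefore
\[
(u+v)\chi[u,v]=\frac{u^q+v^q+2\sum_{i=1}^{q-1}u^iv^{q-i}}{(1+u^q)(1+v^q)}\le q\big(\chi(u)+\chi(v)\big).
\]
So the first term of $\Phi$ has second derivative at most $q\tr(\Delta^2H(t))\le qm$. The second derivative of $\log|p(t)|$ is a variance of the numbers $\Delta_i$, and is at most one. In total, $\frac{d^2}{dt^2}\Phi\le qm+s\le3qs$. Each update therefore decreases $\Phi$ by at least
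\[
\frac{3\eta\epsilon s}8-\frac{3qs\eta^2}2\ge\frac{\eta\epsilon s}4.
\]

\emph{Counting updates.} Initially $\Phi\le1/q+s\log R^2$. An update is made only when $|p|>R^2/n$, so after it $\Phi\ge s\log(e^{-\eta}R^2/n)$. The number of updates is thus at most
\[
\frac4{\eta\epsilon}\Big(\log n+\eta+\frac1{qs}\Big)<\frac{64q}{\epsilon^2}(1+\log n)\le T.\tag*{\qed}
\]

\subsection*{Proof of Theorem \ref{thm:mat}}
By Lemma~\ref{lem:est} below and a union bound over the rounds, the hypothesis of Lemma~\ref{lem:loop} holds with probability $1-\delta/2$. Condition on this and on the final weights. We have $\lambda_{m+1}(A)\le e^\epsilon$, since otherwise $\tr H\ge(m+1)/(1+e^{-\epsilon q})>m$.

The range of $Y$ is that of $(ZZ^\top)^rZ\Xi$. Express $\Xi$ in a basis of right singular vectors of $Z$. Let $\Xi_1\in\R^{m\times m}$ consist of its first $m$ rows and $\Xi_2$ of the others. Theorems 9.1 and 9.2 of \cite{hmt} give, whenever $\Xi_1$ is invertible,
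\[
\|(I-P_Y)Z\|_2^2\le\lambda_{m+1}(A)\big(1+\|\Xi_2\|_2^2\|\Xi_1^{-1}\|_2^2\big)^{1/(2r+1)}.
\]
By Markov's inequality, $\|\Xi_2\|_F^2\le4nm/\delta$ with probability $1-\delta/4$. The reciprocal norm of a row of $\Xi_1^{-1}$ is the distance of one column of $\Xi_1$ from the span of the others, which is distributed as $|N(0,1)|$. It is below $\delta/(4m)$ with probability at most $\delta/(4m)$. So $\|\Xi_1^{-1}\|_F^2\le16m^3/\delta^2$ with probability $1-\delta/4$.

On these events the expression in parentheses is at most $65n^5/\delta^3\le e^{\epsilon(2r+1)}$. Hence $\|(I-P_Y)Z\|_2\le e^\epsilon$, and \eqref{eq:weighted} gives $\rh(P_Y)\le e^\epsilon\sqrt{|p|}$. Lemmas~\ref{lem:cert} and~\ref{lem:loop} now give the error bound.

The computation consists of at most $T$ calls to Lemma~\ref{lem:est}, then $O(r)$ products of $X$ or $X^\top$ with $m$ vectors, and one orthogonalization of $Y$. This gives the stated cost.\qed

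\subsection*{Proof of Theorem \ref{thm:main}}
Let $k=\lfloor m/2\rfloor$, and let $Q$ be a deterministic projection attaining $\rho_k$. Apply Lemma~\ref{lem:dev} to the inputs $(I-Q)x$ and the loss $|z|$, with radius one. With probability $1-\delta$,
\[
\rh_k\le\rh(Q)\le\rho_k+R\beta/\sqrt n.
\]
For $\epsilon=1/50$, the coefficient of $\rh_k$ in Theorem~\ref{thm:mat} is at most $e^{0.03}\sqrt{\pi/0.88}<2$. So $\rh(P_Y)\le2\rho_k+2R\beta/\sqrt n$ with probability $1-2\delta$. Substitute this in Theorem~\ref{thm:risk}.\qed

\subsection*{Proof of Lemma \ref{lem:vol}}
Consider the matrices $S=\E[x\psi(x)^\top]\in\R^{d\times M}$, where $\psi$ ranges over measurable maps into the unit ball of $\R^M$. These maps form a convex, weakly compact subset of $L_2$, so the matrices form a convex compact set. Choose $\psi$ to maximize $\det(S^\top S)$.

The maximum is positive. Indeed, $\rho_M>0$ implies $\operatorname{rank}\Sigma>M$. If $U$ holds the top $M$ eigenvectors of $\Sigma$, then $\psi(x)=U^\top x/R$ gives a matrix of full column rank. For the maximizer, set $L=(S^\top S)^{-1}S^\top$.

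\emph{Isotropy.} The first-order condition for $\log\det(S^\top S)$ says that $\tr(LS')\le\tr(LS)=M$ for every feasible $S'$. Thus $\psi$ maximizes $\E[\psi^\top Lx]$. It follows that $\E\|Lx\|_2=M$, and that $\psi=Lx/\|Lx\|_2$ almost surely on $\{Lx\ne0\}$. The identity $I_M=LS=\E[Lx\,\psi^\top]$ is then the third claim.

\emph{Norm.} By the definition of $\rho_M$, some unit vector $w$ orthogonal to the range of $S$ has $\E|w^\top x|\ge\rho_M$. Put $\alpha(x)=\sign(w^\top x)$. The vector $\E[\alpha(x)x]$ is at distance at least $\rho_M$ from the range of $S$.

After rotating $\psi$, assume that the columns of $S$ are orthogonal and that the last has length $\sigma_M(S)$. The map
\[
\psi'=\big(\sqrt{1-1/M}\,\psi_1,\ \dots,\ \sqrt{1-1/M}\,\psi_{M-1},\ \alpha/\sqrt M\big)
\]
takes values in the unit ball. Comparing its determinant with the maximum gives
\[
\det(S^\top S)\ge\Big(1-\frac1M\Big)^{M-1}\frac{\rho_M^2}M\cdot\frac{\det(S^\top S)}{\sigma_M(S)^2}.
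\]
So $\sigma_M(S)^2\ge\rho_M^2/(eM)$. Finally, $\|L\|_2=1/\sigma_M(S)$.\qed

\subsection*{Proof of Lemma \ref{lem:rigid}}
Let $l=\lceil(M-m)/2\rceil$ and $N=m+l\le M$. We restrict the functions to $N$ random points and prove a finite-dimensional bound there.

\emph{Step 1: volume sampling.} For points $x_1,\dots,x_N$, let $U=(\psi(x_1),\dots,\psi(x_N))$ and $\Gamma=U^\top U$. For a fixed $j$-dimensional subspace $V$ of $\R^M$, isotropy gives $\E_\mu\dist(\psi,V)^2=1-j/M$. A Gram determinant is the product of the successive squared distances. Integrating out one point at a time, we get
\[
\int\det\Gamma\,d\mu^N=c_N,\qquad c_N=\prod_{j=0}^{N-1}(1-j/M).
\]
Because $\|\psi\|_2=1$, the same value results if one point is held fixed. So $d\nu=c_N^{-1}\det\Gamma\,d\mu^N$ is a probability measure, and each of its marginals is $\mu$. Under $\nu$, the matrix $\Gamma$ is almost surely invertible, and Cramer's rule gives
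\begin{equation}\label{eq:inv}
\E_\nu\tr\Gamma^{-1}\le\frac{Nc_{N-1}}{c_N}=\frac{NM}{M-N+1}.
\end{equation}

\emph{Step 2: a bound for fixed points.} Fix points for which $\Gamma$ is invertible. The space $V=\{(f(x_i))_{i\le N}:f\in\mathcal F\}$ has dimension at most $m$. Let $W$ be an $l$-dimensional subspace of $V^\perp$, with orthonormal basis $O\in\R^{N\times l}$. Let $K=U(W\cap[-1,1]^N)$. By H\"older's inequality,
\[
\dist_{\ell_1}(U^\top g,V)\ge\max_{h\in W\cap[-1,1]^N}h^\top U^\top g=\max_{z\in K}g^\top z.
\]
Vaaler's theorem \cite{vaaler} states that every $l$-dimensional central section of $[-1,1]^N$ has volume at least $2^l$. Thus $\vol_l(K)\ge2^l\det(O^\top\Gamma O)^{1/2}$.

Urysohn's inequality \cite[Chapter 1]{pisierV} states that a convex body $K$ in an $l$-dimensional Euclidean space satisfies
\[
\E\max_{z\in K}g^\top z\ge\Big(\frac{\vol_lK}{\vol_lB_2^l}\Big)^{1/l}\E\|g_l\|_2,\qquad g_l\sim N(0,I_l).
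\]
We have $\vol_lB_2^l\le(2\pi e/l)^{l/2}$ and $\E\|g_l\|_2\ge\E\|g_l\|_1/\sqrt l=\sqrt{2l/\pi}$. The inequality between geometric and harmonic means, followed by eigenvalue interlacing, gives
\[
\det(O^\top\Gamma O)^{1/l}\ge\frac l{\tr(O^\top\Gamma O)^{-1}}\ge\frac l{\tr\Gamma^{-1}}.
\]
Together these yield
\begin{equation}\label{eq:fixed}
\E_g\dist_{\ell_1}(U^\top g,V)\ge\frac{2l}{\pi\sqrt e}\sqrt{\frac l{\tr\Gamma^{-1}}}.
\end{equation}

\emph{Step 3: averaging.} Since the marginals of $\nu$ equal $\mu$, for every $g$ and every $f\in\mathcal F$,
\[
\|g^\top\psi-f\|_{L_1(\mu)}=\frac1N\E_\nu\sum_{i=1}^N|g^\top\psi(x_i)-f(x_i)|\ge\frac1N\E_\nu\dist_{\ell_1}(U^\top g,V).
\]
Take the infimum over $f$ and the expectation over $g$. By \eqref{eq:fixed}, Jensen's inequality and \eqref{eq:inv}, the result is at least
\[
\frac2{\pi\sqrt e}\Big(\frac lN\Big)^{3/2}\Big(\frac{M-N+1}M\Big)^{1/2}.
\]
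Both fractions in parentheses are at least $(M-m)/(2M)$.\qed

\subsection*{Proof of Theorem \ref{thm:lower}}
We may assume $\rho_M>0$. Take $L$ from Lemma~\ref{lem:vol}. Let $\mu$ have density $\|Lx\|_2/M$ with respect to the input distribution, and let $\psi=Lx/\|Lx\|_2$. Then $\E_\mu\psi\psi^\top=I_M/M$.

Fix a span $\mathcal F$ of $m$ features, and put $\phi(u)=\inf_{f\in\mathcal F}\E|u^\top Lx-f(x)|$. Discarding the event $\{Lx=0\}$ gives
\[
\E|u^\top Lx-f(x)|\ge M\,\big\|u^\top\psi-f/\|Lx\|_2\big\|_{L_1(\mu)}.
\]
The functions $f/\|Lx\|_2$ again form a span of $m$ functions. So Lemma~\ref{lem:rigid} gives $\E\phi(g)\ge M(1-m/M)^2/(2\pi\sqrt e)$.

Let $\theta$ be uniform on the unit sphere of $\R^M$. Since $\phi$ is positively homogeneous, $\E\phi(g)=\E\|g\|_2\,\E\phi(\theta)\le\sqrt M\,\E\phi(\theta)$. Choose
\[
w_*=\frac{B\rho_M}{\sqrt{eM}}\,L^\top\theta,
\]
which has norm at most $B$. Then
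\[
\E_{w_*}\inf_{f\in\mathcal F}\E_x|w_*^\top x-f(x)|=\frac{B\rho_M}{\sqrt{eM}}\,\E\phi(\theta)\ge\frac{B\rho_M}{2\pi e}\Big(1-\frac mM\Big)^2.
\]
The features of a label-free learner are independent of $w_*$, so we can condition on them and apply this bound. The learner's output lies in $\mathcal F$, and $w_*$ has zero risk. Multiplying by $G$ completes the proof.\qed

\subsection*{An Efficient Implementation of the Score Estimates}
Step 4 never needs to form an $n\times n$ or $d\times d$ matrix.

\begin{lemma}\label{lem:est}
Suppose $\tr H\le m$, and let $t=\lceil C_1\epsilon^{-2}(m+\log(nT/\delta))\rceil$ for a large absolute constant $C_1$. With $O(qt(\nnz(X)+n+d)+dt^2)$ operations one can compute $\widehat h$ such that, with probability at least $1-\delta/(2T)$, $|\widehat h_i-H_{ii}|\le\epsilon H_{ii}/16$ for all $i$.
\end{lemma}
\begin{proof}
Let $S=(ZZ^\top)^{(q-1)/2}Z$, with columns $S_i$, and let $J=I+SS^\top$. Then $S^\top S=A^q$ and $H_{ii}=S_i^\top J^{-1}S_i$. Draw fresh standard Gaussian matrices $\Xi'\in\R^{n\times t}$ and $\Xi''\in\R^{d\times t}$, and set
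\[
W=S\Xi'/\sqrt t,\qquad\widehat J=I+WW^\top,\qquad\widehat h_i=\frac1t\big\|(\Xi'')^\top\widehat J^{-1/2}S_i\big\|_2^2.
\]

The matrix $J^{-1/2}\widehat JJ^{-1/2}-I$ is the error of the sample covariance of $t$ independent $N(0,\Sigma_0)$ vectors, where $\Sigma_0=J^{-1/2}SS^\top J^{-1/2}$. Here $\|\Sigma_0\|_2\le1$ and $\tr\Sigma_0=\tr H\le m$. Under these two conditions, for $u\ge1$, the error has norm $O(\sqrt{(m+u)/t}+(m+u)/t)$ with probability $1-e^{-u}$ \cite{kl}. Put $\gamma=\epsilon/50$. With probability $1-\delta/(4T)$ we thus have $(1-\gamma)J\preceq\widehat J\preceq(1+\gamma)J$.

Given $\widehat J$, each $\widehat h_i$ equals $S_i^\top\widehat J^{-1}S_i$ times a $\chi_t^2/t$ variable. All $n$ of these variables lie in $[1-\gamma,1+\gamma]$ with probability at least $1-2ne^{-t\gamma^2/8}\ge1-\delta/(4T)$. On both events,
\[
\frac{1-\gamma}{1+\gamma}H_{ii}\le\widehat h_i\le\frac{1+\gamma}{1-\gamma}H_{ii},
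\]
so the relative error is at most $3\gamma\le\epsilon/16$.

Forming $W$ takes $q$ products of $Z$ or $Z^\top$ with $t$ vectors. The SVD of $W$ gives $\widehat J^{-1/2}\Xi''$ in $O(dt^2)$ operations. Another $q$ products give $S^\top\widehat J^{-1/2}\Xi''$, whose squared row norms are the numbers $t\widehat h_i$.
\end{proof}

\end{document}
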